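# Tight Bounds on the Number of Base Kernels Needed by Alignment-Based Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many of the $p$ base kernels of a well-aligned combination are needed for prediction. Cortes, Mohri and Rostamizadeh showed that a kernel with centered alignment $\rho$ admits a predictor with squared error at most $2(1-\rho)$. The best possible guarantee is $1-\rho$, and we ask how much of it remains when only $t$ base kernels may be used. For non-negative combinations and for arbitrary linear combinations, we give the exact worst-case error for all $p$, $t$ and $\rho$. For linear combinations that are positive definite, we give bounds that match up to a constant factor in one parameter. The three families behave very differently. Error $1-\rho+\epsilon$ requires $\Theta(\sqrt{p/\epsilon})$ kernels in the non-negative case, $p/2+\Theta(1/\epsilon)$ in the positive definite case, and all $p$ in the linear case. With negative weights, a combination can equal the target kernel while every minority of its base kernels is nearly useless. Our lower bounds use rank-one kernels and hold against all predictors, linear or not. We also give the corresponding results for classification.

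## 1 Introduction

A kernel learned from data is usually a combination of many base kernels, each representing a feature or a group of features. Every base kernel retained must be evaluated at prediction time. Once a good combination has been found, it is therefore natural to ask how many of its base kernels are really needed.

A widely used measure of quality for such combinations is the *centered alignment* of Cortes et al. (2012), a modification of the alignment of Cristianini et al. (2001). Cortes et al. maximize it in closed form over linear combinations, and by a quadratic program over non-negative combinations. They justify both algorithms by two existence theorems (their Section 4.2). A kernel with alignment $\rho$ admits a predictor with squared error at most $2(1-\rho)$, and with classification error at most $1-\rho/\Gamma$, where $\Gamma\ge1$ depends on the kernel. That predictor uses every base kernel with a non-zero weight.

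Later guarantees for two-stage kernel learning replace alignment by a loss on pairs of points (Kumar et al., 2012; Kar, 2013). Guarantees involving few kernels rely on additional hypotheses, such as a sparse target or conditions on the base kernels (Koltchinskii and Yuan, 2010; Jin et al., 2013). Greedy selection by alignment has been analyzed under a weak submodularity assumption (Liu and Jiang, 2026). To our knowledge, what alignment alone implies about small subsets of the base kernels has not been determined.

This paper answers that question for three families: non-negative combinations, arbitrary linear combinations, and the linear combinations that are positive definite symmetric (PDS), studied by Lanckriet et al. (2004). The answers are expressed through one curve, defined for $\kappa\ge0$ and $\rho\in(0,1]$ by

$$
\mathcal E_\kappa(\rho)=
\begin{cases}
1-\dfrac{\rho}{\sqrt{1+\kappa^2}} & \text{if } \rho\le \dfrac1{\sqrt{1+\kappa^2}},\\[3mm]
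\dfrac{\kappa\sqrt{1-\rho^2}}{\rho+\kappa\sqrt{1-\rho^2}} & \text{otherwise,}
\end{cases}
\tag{1}
$$

and through the parameters

$$
\kappa(p,t)=\frac{p-t}{t\sqrt{p-1}},\qquad \kappa'(p,t)=\frac{p-t}{t\sqrt{2t-p+1}}.
$$

| Combination | $t<p/2$ | $p/2\le t<p$ | $t=p$ | Kernels for error $1-\rho+\epsilon$ |
|---|---|---|---|---|
| non-negative | $\mathcal E_{\kappa}(\rho)$ | $\mathcal E_{\kappa}(\rho)$ | $1-\rho$ | $\Theta(\sqrt{p/\epsilon})$ |
| PDS | $1$ | between $\mathcal E_{\kappa'/6}(\rho)$ and $\mathcal E_{2\kappa'}(\rho)$ | $1-\rho$ | $p/2+\Theta(1/\epsilon)$ |
| linear | $1$ | $\sqrt{1-\rho^2}$ | $1-\rho$ | $p$ |

*Table 1: Worst-case squared error of the best $t$ base kernels, given a combination of $p$ kernels with alignment at least $\rho$. The zero predictor has error $1$. In the last column, $\rho\in(0,1)$ is fixed, $\epsilon$ is small, and $p\ge1/\epsilon$.*

Table 1 summarizes the results. As an example, take $p=4000$, the number of rank-one kernels in the experiments of Cortes et al. Whatever the correlations between the kernels, a non-negative combination with alignment $\rho$ contains $200$ of them that achieve error at most $1-0.95\rho$. With negative weights, the alignment can be $1$ while every set of $1999$ kernels has error above $0.99$.

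Section 2 gives the definitions. Section 3 treats a single kernel and removes both the factor $2$ and the constant $\Gamma$ from the existence theorems. Section 4 proves the results of Table 1 and their counterparts in classification.

The proofs draw on three earlier lines of work. Section 4.1 uses volume sampling (Deshpande et al., 2006). The expectation formula we need appears in Rodomanov and Kropotov (2020), and Guruswami and Sinop (2012) bound ratios of symmetric polynomials in a similar way. The order $\sqrt p$ can also be reached by Maurey's sampling argument (Pisier, 1981).

Section 4.2 rests on the observation that a perfectly aligned linear combination is a real analogue of a *multiplicative secret sharing scheme*. Our example adapts the scheme of Shamir (1979), multiplied as in Ben-Or et al. (1988). Our upper bound is a quantitative form of the fact that two unqualified sets cannot cover all the parties of such a scheme (Cramer et al., 2000).

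Section 4.3 adapts Bárány's (1978) proof of the Kneser conjecture, first proved by Lovász (1978). Haviv (2019) used related topological arguments to bound the dimension of orthogonal representations of graphs. Here we need a bound on eigenvalues instead.

## 2 Definitions

### 2.1 Kernel operators and centered alignment

Let $D$ be a distribution over $\mathcal X$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(D)$. The label $y\in L^2(D)$ satisfies $\mathrm E[y]=0$ and $\mathrm E[y^2]=1$. Noisy labels are covered by making the label a coordinate of $x$. The error of a predictor $h$ is $R(h)=\|y-h\|^2$.

The base kernels $K_1,\dots,K_p$, with $p\ge2$, are measurable PDS kernels with separable reproducing kernel Hilbert spaces (RKHS) and $\mathrm E[K_k(x,x)]<\infty$. For $\mu\in\mathbb R^p$, let $K_\mu=\sum_k\mu_kK_k$. To a kernel $K$ with centered version $K_c$ we associate the operator

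$$
(Tf)(x)=\mathrm E_{x'}[K_c(x,x')f(x')].
$$

It is self-adjoint, and it is positive semi-definite (PSD) when $K$ is PDS. Its Hilbert–Schmidt norm satisfies $\|T\|_F^2=\mathrm E[K_c^2]$. The centered alignment of $K$ with the target kernel $K_Y(x,x')=yy'$ is thus

$$
\rho(T)=\frac{\langle y,Ty\rangle}{\|T\|_F}\qquad(T\neq0).
$$

We write $T_k$ and $T_\mu$ for the operators of $K_k$ and $K_\mu$, and $fg^\top$ for the operator $h\mapsto\langle g,h\rangle f$. When $D$ is an empirical distribution, $\rho(T)$ is the alignment of the kernel matrices, so our upper bounds also apply to finite samples.

We use two standard facts. If $0\preceq A\preceq A'$, then $\|A\|_F\le\|A'\|_F$. If $A$ is PSD, then the Cauchy–Schwarz inequality for the form $\langle\cdot,A\,\cdot\rangle$ gives

$$
vv^\top\preceq A\quad\text{for } v=\frac{Af}{\sqrt{\langle f,Af\rangle}},
\tag{2}
$$

where we set $v=0$ if $Af=0$.

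### 2.2 Predictors based on a subset of the kernels

For $S\subseteq[1,p]$, let $\mathbb H_S$ be the RKHS of the centered uniform combination of the kernels $K_k$, $k\in S$. It contains the range of $T_k$ for every $k\in S$. Let $R(S)=\inf_{h\in\mathbb H_S}R(h)$. Let $r_S$ be the residual of $y$ after orthogonal projection onto the closure of $\mathbb H_S$ in $L^2(D)$.

**Lemma 1** *The residuals have the following properties.*

1. *$\langle r_S,y\rangle=\|r_S\|^2=R(S)$, and $T_kr_S=0$ for $k\in S$.*
2. *If $S\cup S'=[1,p]$, then $\langle r_S,T_\mu r_{S'}\rangle=0$ for all $\mu\in\mathbb R^p$.*
3. *If $h\in L^2(D)$ is orthogonal to $r_S$, then $R(S)\le R(h)$.*

**Proof** The first statement holds because $r_S$ is orthogonal to $y-r_S$ and to the range of $T_k$. For the second, each $T_k$ annihilates $r_S$ or $r_{S'}$. For the third, $R(S)=\langle r_S,y-h\rangle\le\sqrt{R(S)R(h)}$. ∎

**Definition 2 (Worst-case error)** *For $1\le t\le p$ and $\rho\in(0,1]$, let $W^{\rm lin}_{p,t}(\rho)$ be the supremum of $\min_{|S|=t}R(S)$ over all distributions, labels and base kernels such that $\rho(T_\mu)\ge\rho$ for some $\mu\in\mathbb R^p$. Define $W^{\rm pds}_{p,t}(\rho)$ by also requiring that $K_\mu$ be PDS, and $W^{+}_{p,t}(\rho)$ by requiring that $\mu\ge0$.*

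Clearly $W^+\le W^{\rm pds}\le W^{\rm lin}$, and all three are non-increasing in $t$.

In our examples, $x$ is the tuple of all the random variables introduced, and $K_k(x,x')=\phi_k(x)\phi_k(x')$ for a feature $\phi_k$ of mean zero. For a random vector $U$, let $R^*(U)$ be the least error of any measurable function of $U$. We always bound $R^*((\phi_k)_{k\in S})$ from below. This bounds $R(S)$, and also the error of every other predictor based on the selected features.

### 2.3 The error curve

Let $\psi_\kappa(\lambda)=\lambda+\kappa\sqrt{1-\lambda^2}$. This function is concave on $[0,1]$, with maximum $\sqrt{1+\kappa^2}$ at $\lambda=1/\sqrt{1+\kappa^2}$. Thus (1) can be written as

$$
\mathcal E_\kappa(\rho)=1-\frac{\rho}{\max_{\lambda\in[\rho,1]}\psi_\kappa(\lambda)}.
\tag{3}
$$

In particular, $\mathcal E_0(\rho)=1-\rho$ and $\mathcal E_\kappa(1)=0$. For $\rho<1$, $\mathcal E_\kappa(\rho)$ is strictly increasing in $\kappa$.

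**Lemma 3** *Let $T$ be PSD with $\|T\|_F=1$ and $\rho(T)\ge\rho$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, $u_i$ corresponding orthonormal eigenfunctions, and $w_i=\langle y,u_i\rangle^2$. Then*

$$
1-\sum_i\frac{w_i\lambda_i}{\psi_\kappa(\lambda_i)}\le\mathcal E_\kappa(\rho).
$$

**Proof** The numbers $w_i\lambda_i/\rho(T)$ form a probability distribution. Let $\bar\lambda=\sum_iw_i\lambda_i^2/\rho(T)$ be the mean of $\lambda_i$ under it. Since $\sum_iw_i\le1$, the Cauchy–Schwarz inequality gives $\rho(T)^2\le\sum_iw_i\lambda_i^2$, so $\bar\lambda\in[\rho,1]$. The function $1/\psi_\kappa$ is convex on $(0,1]$. By Jensen's inequality, the sum in the statement is at least $\rho(T)/\psi_\kappa(\bar\lambda)$, and (3) gives the result. ∎

## 3 Predictors based on a single kernel

The predictor studied by Cortes et al. (2012) is $h^*=Ty/\|T\|_F$. Its exact guarantees follow from a short argument.

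**Proposition 4** *Let $T$ be PSD with $\rho(T)=\rho>0$. Then $R(h^*)\le1-\rho$. If $y\in\{-1,+1\}$, then also $\Pr[yh^*(x)\le0]\le1-\rho$. Both bounds are attained for every $\rho$.*

**Proof** Normalize so that $\|T\|_F=1$. The eigenvalues of $T$ then lie in $[0,1]$, so $\|h^*\|^2=\langle y,T^2y\rangle\le\rho$. Hence $R(h^*)=1-2\rho+\|h^*\|^2\le1-\rho$. For binary labels,

$$
\rho\le\mathrm E\big[yh^*\,\mathbf 1_{yh^*>0}\big]\le\sqrt{\rho\,\Pr[yh^*>0]},
$$

which gives the second bound.

For equality, let $y$ be a uniform sign, and let $B$ be an independent Bernoulli variable with mean $\rho$. The kernel of the feature $By$ has alignment $\rho$, and $h^*=By$. ∎

We call this last example the *erasure kernel*. It satisfies $R^*(By)=1-\rho$, so no other predictor does better on it.

The proof does not use centering. Cortes et al. observed that the argument of Cristianini et al. (2001) implicitly assumes $\Gamma=1$. Proposition 4 shows that the bound $1-\rho$ is true nonetheless.

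## 4 Predictors based on few base kernels

This section treats the three families in turn. It then derives the number of kernels needed and the results for classification.

### 4.1 Non-negative combination

We state the upper bound for operators, since Section 4.3 applies it to operators other than the $T_k$.

**Proposition 5** *Let $A_1,\dots,A_p$ be PSD Hilbert–Schmidt operators with $\rho(\sum_kA_k)\ge\rho$, and let $1\le t\le p$. Then there exist a set $S$ of size $t$ and $h\in\operatorname{span}\{A_ky:k\in S\}$ such that $R(h)\le\mathcal E_{\kappa(p,t)}(\rho)$.*

**Proof** We first reduce to rank one. Let $v_k$ be the vector in (2) for $A=A_k$ and $f=y$. Then $v_kv_k^\top\preceq A_k$ and $\langle v_k,y\rangle^2=\langle y,A_ky\rangle$. Hence $T=\sum_kv_kv_k^\top$ satisfies $\rho(T)\ge\rho$. Rescale the $v_k$ by a common factor so that $\|T\|_F=1$.

If $T$ has rank less than $t$, then some $t$ of the $v_k$ span its range, and $h=Ty$ has error at most $1-\rho$ by Proposition 4. We can therefore assume that the rank is at least $t$.

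Let $\mathbf G$ be the Gram matrix of the $v_k$, and let $\mathbf b=(\langle v_k,y\rangle)_k$. The eigenvalues $\lambda=(\lambda_1,\dots,\lambda_p)$ of $\mathbf G$ are the positive eigenvalues of $T$, padded with zeros. In a corresponding eigenbasis of $\mathbf G$, the squared coordinates of $\mathbf b$ are $w_i\lambda_i$. Here $w_i$ is as in Lemma 3, and $w_i=0$ if $\lambda_i=0$. Thus

$$
\det(z\mathbf I+\mathbf G-\mathbf b\mathbf b^\top)=\prod_i(z+\lambda_i)-\sum_iw_i\lambda_i\prod_{j\ne i}(z+\lambda_j).
$$

Let $\sigma_j$ be the $j$th elementary symmetric polynomial, and let $\lambda_{-i}$ be $\lambda$ without its $i$th entry. The coefficient of $z^{p-t}$ on the left is the sum of the principal minors of order $t$, so

$$
\sum_{|S|=t}\det(\mathbf G_S-\mathbf b_S\mathbf b_S^\top)=\sigma_t(\lambda)-\sum_iw_i\lambda_i\,\sigma_{t-1}(\lambda_{-i}).
$$

Let $d_S$ be the squared distance from $y$ to $\operatorname{span}\{v_k:k\in S\}$. We claim that

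$$
\det(\mathbf G_S-\mathbf b_S\mathbf b_S^\top)=d_S\det\mathbf G_S.
$$

If $\mathbf G_S$ is invertible, this follows from $d_S=1-\mathbf b_S^\top\mathbf G_S^{-1}\mathbf b_S$. Otherwise both sides vanish, because $0\preceq\mathbf G_S-\mathbf b_S\mathbf b_S^\top\preceq\mathbf G_S$.

Since $\sum_{|S|=t}\det\mathbf G_S=\sigma_t(\lambda)>0$, averaging $d_S$ with weights $\det\mathbf G_S$ gives

$$
\min_{|S|=t}d_S\le1-\sum_iw_i\lambda_i\frac{\sigma_{t-1}(\lambda_{-i})}{\sigma_t(\lambda)}.
\tag{4}
$$

For $p-1$ non-negative numbers, Newton's inequalities state that the sequence $\sigma_j/\binom{p-1}{j}$ is log-concave. They imply

$$
\sigma_t\le\frac{p-t}{t(p-1)}\,\sigma_1\sigma_{t-1},
$$

which also holds for $t=p$, where both sides vanish. Moreover, $\sigma_1(\lambda_{-i})\le\sqrt{(p-1)(1-\lambda_i^2)}$ by the Cauchy–Schwarz inequality. Therefore

$$
\sigma_t(\lambda)=\lambda_i\sigma_{t-1}(\lambda_{-i})+\sigma_t(\lambda_{-i})\le\psi_{\kappa(p,t)}(\lambda_i)\,\sigma_{t-1}(\lambda_{-i}).
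$$

Substituting this in (4) and applying Lemma 3 completes the proof. ∎

The matching example spreads the label over features whose noise cancels only when all of them are combined. We allow unequal features, which will be needed in Section 4.3.

**Lemma 6** *Let $n\ge2$, let $\mathbf a\in\mathbb R^n$ be a unit vector, and let $\alpha,\rho\in(0,1)$. Set*

$$
\kappa=\frac{\alpha}{(1-\alpha)\sqrt{n-1}}.
$$

*There exist a label and centered features $\Phi=(\phi_1,\dots,\phi_n)$ such that the kernel $\Phi(x)^\top\Phi(x')$ has alignment $\rho$, and $R^*(\Phi_J)\ge\mathcal E_\kappa(\rho)$ whenever $\sum_{k\notin J}a_k^2\ge\alpha$.*

**Proof** Let $\lambda=\max\{\rho,1/\sqrt{1+\kappa^2}\}<1$ be the maximizer in (3). Set $\gamma=\rho/\lambda$ and $\tau^2=\sqrt{(1-\lambda^2)/(n-1)}$. Take independent variables $y\sim N(0,1)$, $\mathbf g\sim N(0,\mathbf I-\mathbf a\mathbf a^\top)$ and $B\sim\text{Bernoulli}(\gamma)$, and define

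$$
\Phi=B\,(\sqrt\lambda\,y\,\mathbf a+\tau\mathbf g).
\tag{5}
$$

The matrix $\mathrm E[\Phi\Phi^\top]$ has the eigenvalue $\gamma\lambda$ once and $\gamma\tau^2$ with multiplicity $n-1$. Its Frobenius norm is therefore $\gamma$, and the alignment is

$$
\frac{\|\mathrm E[y\Phi]\|^2}{\|\mathrm E[\Phi\Phi^\top]\|_F}=\frac{\gamma^2\lambda}{\gamma}=\rho.
$$

Revealing $B$ can only decrease the error. Given $B=0$, the least error is $1$. Given $B=1$, we observe $\sqrt\lambda\,y\,\mathbf a_J$ in Gaussian noise with covariance $\tau^2(\mathbf I-\mathbf a_J\mathbf a_J^\top)$. Since $\|\mathbf a_J\|^2\le1-\alpha$, the signal-to-noise ratio is

$$
\frac{\lambda}{\tau^2}\,\frac{\|\mathbf a_J\|^2}{1-\|\mathbf a_J\|^2}\le\frac{\lambda}{\kappa\sqrt{1-\lambda^2}}=:s.
$$

The conditional variance of $y$ is then at least $1/(1+s)$. Hence

$$
R^*(\Phi_J)\ge1-\gamma+\frac{\gamma}{1+s}=1-\frac{\rho}{\psi_\kappa(\lambda)}=\mathcal E_\kappa(\rho).
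\tag{6}
$$

∎

**Theorem 7 (non-negative combination)** *For all $1\le t\le p$ and $\rho\in(0,1]$,*

$$
W^+_{p,t}(\rho)=\mathcal E_{\kappa(p,t)}(\rho).
$$

**Proof** The upper bound is Proposition 5 with $A_k=\mu_kT_k$.

The lower bound is trivial for $\rho=1$. For $t=p$, take $p$ copies of the erasure kernel. Otherwise, apply Lemma 6 with $n=p$, $a_k=1/\sqrt p$ and $\alpha=(p-t)/p$, which gives $\kappa=\kappa(p,t)$. ∎

The upper bound cannot be obtained by first finding a sparse combination with high alignment. In the example above, with $\rho<1$ fixed and $t=\Theta(\sqrt p)$, each base kernel has alignment $\rho/(\lambda+(p-1)\tau^2)=O(p^{-1/2})$. For $\mu\ge0$ we have $\|T_\mu\|_F^2\ge\sum_k\mu_k^2\|T_k\|_F^2$. Every non-negative combination of $t$ base kernels thus has alignment $O(\sqrt{t/p})$, which tends to zero. These kernels predict well even though their alignment is poor.

### 4.2 Linear combination

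Negative weights make it possible to hide a feature among many base kernels.

**Lemma 8** *Let $\phi$ be a centered feature, $U$ a random vector, and $d\ge0$ an integer. There exist centered features $s_0,\dots,s_{2d}$, called shares of $\phi$ and depending on a parameter $\eta>0$, with the following properties.*

1. *The kernel $\phi(x)\phi(x')$ is a linear combination of the kernels $s_i(x)s_i(x')$.*
2. *If $|I|\le d$, then $R^*(U,s_I)\to R^*(U)$ as $\eta\to0$.*
3. *For every $I$, $R^*(U,s_I)\ge R^*(U,\phi)$.*

*The construction does not depend on $U$.*

**Proof** Let $\xi_0,\dots,\xi_{d-1}$ be new independent standard Gaussian variables. Define

$$
q_x(z)=\sum_{j<d}\xi_jz^j+\eta\,\phi(x)z^d,\qquad s_i(x)=q_x(i).
$$

The polynomial $q_xq_{x'}$ has degree at most $2d$, and its coefficient of $z^{2d}$ is $\eta^2\phi(x)\phi(x')$. Taking its finite difference of order $2d$ gives the first statement:

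$$
\sum_{i=0}^{2d}(-1)^i\binom{2d}{i}s_i(x)s_i(x')=(2d)!\,\eta^2\,\phi(x)\phi(x').
$$

If $|I|\le d$, the Vandermonde matrix $(i^j)_{i\in I,\,j<d}$ has full row rank. The Gaussian part of $s_I$ is then non-degenerate, and the second statement follows from Lemma 15 in the Appendix. The third holds because the shares are functions of $\phi$ and of independent noise. ∎

**Theorem 9 (linear combination)** *For all $\rho\in(0,1]$,*

$$
W^{\rm lin}_{p,t}(\rho)=
\begin{cases}
1 & \text{if } t<p/2,\\
\sqrt{1-\rho^2} & \text{if } p/2\le t<p,\\
1-\rho & \text{if } t=p.
\end{cases}
$$

*The lower bound in the first case holds with $K_\mu=K_Y$.*

**Proof** *Case $t<p/2$.* The zero predictor gives the upper bound. For the lower bound, let $y$ be a uniform sign. Apply Lemma 8 with $\phi=y$, $d=t$ and $U$ constant. This gives $2t+1\le p$ base kernels, which we pad with duplicates. Some combination of them equals $K_Y$, and the error of any $t$ of them tends to $1$ as $\eta\to0$.

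*Case $t=p$.* Let $S=[1,p]$. Since $T_\mu r_S=0$,

$$
\langle y,T_\mu y\rangle=\langle y-r_S,T_\mu(y-r_S)\rangle\le\|T_\mu\|_F\,(1-R(S)).
$$

This elementary inequality is implicit in the comparison of alignment and regression by Kornblith et al. (2019). The erasure kernel attains it.

*Case $p/2\le t<p$, upper bound.* Take any two sets $S,S'$ of size $t$ that cover $[1,p]$. We may assume that both residuals are non-zero. By Lemma 1, the operators

$$
\frac{T_\mu}{\|T_\mu\|_F}\qquad\text{and}\qquad\frac{r_Sr_{S'}^\top}{\|r_S\|\,\|r_{S'}\|}
$$

are orthonormal for the Hilbert–Schmidt product. Their products with the unit-norm operator $yy^\top$ are $\rho(T_\mu)$ and $\sqrt{R(S)R(S')}$. Bessel's inequality gives

$$
R(S)R(S')\le1-\rho^2,
$$

so one of the two sets has error at most $\sqrt{1-\rho^2}$.

*Case $p/2\le t<p$, lower bound.* It suffices to treat $t=p-1$ and $\rho<1$. Fix $0<\omega<\sqrt{1-\rho^2}$. Let $y$ be a uniform sign and $B$ an independent Bernoulli variable with mean $1-\omega$. Set $z=By$ and $\bar z=(1-B)y$, and define

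$$
T_0=yy^\top-\bar z\bar z^\top=zz^\top+z\bar z^\top+\bar zz^\top.
$$

Since $\langle y,\bar z\rangle=\|\bar z\|^2=\omega$, we have $\langle y,T_0y\rangle=\|T_0\|_F^2=1-\omega^2$. Thus $\rho(T_0)=\sqrt{1-\omega^2}>\rho$.

Let $\xi\sim N(0,\mathbf I-\mathbf 1\mathbf 1^\top/p)$ be independent of $(y,B)$. Set $s_k=\xi_k+\eta\bar z/p$, so that $\sum_ks_k=\eta\bar z$. For small $\delta>0$, define

$$
\mu_1=\dots=\mu_{p-1}=1,\qquad\mu_p=\delta\eta-(p-1),\qquad\phi_k=z+\frac{\delta s_k}{\mu_k}.
$$

Expanding gives

$$
T_\mu=\sum_k\mu_k\phi_k\phi_k^\top=\delta\eta\,T_0+\delta^2\sum_k\frac{s_ks_k^\top}{\mu_k}.
$$

For each $\eta$, we therefore have $\rho(T_\mu)\ge\rho$ once $\delta$ is small enough.

If $|S|=p-1$, the features indexed by $S$ are functions of $(z,s_S)$, and $\xi_S$ is non-degenerate. By Lemma 15, $R^*(z,s_S)\to R^*(z)=\omega$ as $\eta\to0$. Letting $\omega$ increase to $\sqrt{1-\rho^2}$ completes the proof. ∎

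### 4.3 PDS combination

The combination in the last example is indefinite. We now show that positive definiteness removes the plateau at $\sqrt{1-\rho^2}$. For fixed $\epsilon$, a bounded number of kernels beyond one half already gives error $1-\rho+\epsilon$.

We use two classical results (see Matoušek, 2003), where $\mathbb S^\Delta$ is the unit sphere of $\mathbb R^{\Delta+1}$.

- *Borsuk–Ulam theorem.* Every continuous map $\mathbb S^\Delta\to\mathbb R^\Delta$ takes the same value at some pair of antipodal points.
- *Gale's lemma.* For $\ell\ge1$, there exist $2\ell+\Delta$ points of $\mathbb S^\Delta$ such that every open hemisphere contains at least $\ell$ of them.

**Proposition 10** *Let $K_\mu$ be PDS with $\rho(T_\mu)\ge\rho$. Let $p/2<t<p$ and $\Delta=2t-p$. Then*

$$
\min_{|S|=t}R(S)\le\mathcal E_{1/\sqrt\Delta}(\rho).
$$

**Proof** Let $T=T_\mu/\|T_\mu\|_F$. We use the notation of Lemma 3, with $\lambda_i=0$ and $u_i=0$ beyond the rank of $T$. Let $e=\min_{|S|=t}R(S)$, which we may assume is positive.

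By Gale's lemma with $\ell=p-t$, there are points $\mathbf z_1,\dots,\mathbf z_p\in\mathbb S^\Delta$ such that every open hemisphere contains at least $p-t$ of them. For $\theta\in\mathbb S^\Delta$ and $|S|=t$, define

$$
c_S(\theta)=\prod_{k\notin S}\max(\theta^\top\mathbf z_k,0),\qquad
F(\theta)=\frac{\sum_Sc_S(\theta)\,r_S/R(S)}{\sum_Sc_S(\theta)}.
$$

The denominator never vanishes, so $F$ is continuous. Each $F(\theta)$ is a convex combination of the vectors $r_S/R(S)$. By Lemma 1,

$$
\langle F(\theta),y\rangle=1,\qquad\|F(\theta)\|^2\le1/e.
$$

If $c_S(\theta)c_{S'}(-\theta)>0$, then the complements of $S$ and $S'$ are disjoint, so $S\cup S'=[1,p]$. Lemma 1 then also gives

$$
\langle F(\theta),TF(-\theta)\rangle=0\quad\text{for all }\theta.
\tag{7}
$$

Apply the Borsuk–Ulam theorem to $\theta\mapsto(\langle F(\theta),u_i\rangle)_{i\le\Delta}$. At the resulting point $\theta$, write $F(\pm\theta)=f\pm g$. Then $g$ is orthogonal to $u_1,\dots,u_\Delta$. We also have $\langle f,y\rangle=1$ and, by the parallelogram law, $\|f\|^2+\|g\|^2\le1/e$.

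Let $\nu>\lambda_{\Delta+1}$. By (7),

$$
\langle f,Tf\rangle=\langle g,Tg\rangle\le\nu\|g\|^2.
$$

Hence $\langle f,(I+T/\nu)f\rangle\le1/e$. The Cauchy–Schwarz inequality now gives

$$
1=\langle f,y\rangle^2\le\frac1e\,\langle y,(I+T/\nu)^{-1}y\rangle.
$$

Letting $\nu$ decrease to $\lambda_{\Delta+1}$, we obtain

$$
e\le1-\sum_{i:\lambda_i>0}\frac{w_i\lambda_i}{\lambda_i+\lambda_{\Delta+1}}.
$$

Finally, for every $i$,

$$
\Delta\lambda_{\Delta+1}^2\le\sum_{j=2}^{\Delta+1}\lambda_j^2\le1-\lambda_1^2\le1-\lambda_i^2.
$$

Thus $\lambda_i+\lambda_{\Delta+1}\le\psi_{1/\sqrt\Delta}(\lambda_i)$, and Lemma 3 applies. ∎

When $t$ is close to $p$, a different argument is stronger. It shows that each negative weight costs at most one kernel.

**Proposition 11** *Let $K_\mu$ be PDS with $\rho(T_\mu)\ge\rho$. Suppose that $\mu$ has $n$ negative entries, where $n<t<p$. Then*

$$
\min_{|S|=t}R(S)\le\mathcal E_{\kappa(p-n,\,t-n)}(\rho).
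$$

**Proof** Write $T=T_\mu$. Let $N$ index the negative entries, and let $L=\{f:T_kf=0\text{ for all }k\in N\}$. For $f\in L$,

$$
\|T^{1/2}f\|^2=\sum_{k\notin N}\mu_k\langle f,T_kf\rangle,
$$

and every term on the right is non-negative. Each term is thus a quadratic form dominated by $\|T^{1/2}f\|^2$. It follows that the formula

$$
\langle T^{1/2}f,\,C_kT^{1/2}f'\rangle=\mu_k\langle f,T_kf'\rangle\qquad(f,f'\in L,\ k\notin N)
$$

defines bounded PSD operators $C_k$ on the closure of $T^{1/2}L$, whose sum is the identity. Extend each $C_k$ by $I/(p-n)$ on the orthogonal complement. The $p-n$ operators $A_k=T^{1/2}C_kT^{1/2}$ are then PSD and sum to $T$.

Proposition 5 gives a set $J$ of $t-n$ indices outside $N$ and some $h\in\operatorname{span}\{A_ky:k\in J\}$ with the stated error. Let $S=N\cup J$. Then $r_S\in L$, and for $k\in J$,

$$
\langle r_S,A_kr_S\rangle=\mu_k\langle r_S,T_kr_S\rangle=0.
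$$

Since $A_k$ is PSD, $A_kr_S=0$. Thus $h$ is orthogonal to $r_S$, and $R(S)\le R(h)$ by Lemma 1. ∎

**Theorem 12 (PDS combination)** *Let $\rho\in(0,1]$. If $t<p/2$, then $W^{\rm pds}_{p,t}(\rho)=1$. If $p/2\le t\le p$, then, with $\kappa'=\kappa'(p,t)$,*

$$
\mathcal E_{\kappa'/6}(\rho)\le W^{\rm pds}_{p,t}(\rho)\le\mathcal E_{2\kappa'}(\rho).
$$

**Proof** The cases $t<p/2$ and $t=p$ follow from Theorems 7 and 9. Assume $p/2\le t<p$, and let $\Delta=2t-p$. Note that $(p-t)/t=1-\Delta/t$.

*Upper bound.* Suppose first that $\Delta=0$. Let $S,S'$ be complementary sets of size $t$, and let $v$ be the vector in (2) for $A=T_\mu$ and $f=r_S$. The PSD operator $T_\mu-vv^\top$ annihilates $r_S$. By Lemma 1, $vv^\top$ annihilates $r_{S'}$. Proposition 5, applied to these two operators with a budget of one, gives $h$ with $R(h)\le\mathcal E_1(\rho)$ that is orthogonal to $r_S$ or to $r_{S'}$. Since $\kappa'=1$, Lemma 1 gives the bound.

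If $1\le\Delta\le t/4$, use Proposition 10 and

$$
\frac1{\sqrt\Delta}\le\frac{\sqrt2}{\sqrt{\Delta+1}}\le\frac{4\sqrt2}{3}\,\kappa'\le2\kappa'.
$$

If $\Delta>t/4$, let $n$ be the number of negative weights. When $p-n\le t$, choose $S$ containing all indices with non-negative weight. Then $\langle r_S,T_\mu r_S\rangle\le0$, so $T_\mu r_S=0$. The predictor $h^*$ of $T_\mu$ is thus orthogonal to $r_S$, and $R(S)\le1-\rho$.

When $p-n>t$, we have $t-n\ge\Delta+1$ and $p-n-1\ge t$. Proposition 11 then applies, with

$$
\kappa(p-n,t-n)\le\frac{p-t}{(\Delta+1)\sqrt t}=\kappa'\sqrt{\frac t{\Delta+1}}\le2\kappa'.
$$

*Lower bound.* We may assume $\rho<1$. If $p\le3\Delta+1$, then $\kappa(p,t)\ge\kappa'/\sqrt3$, and Theorem 7 suffices.

Otherwise, apply Lemma 6 with $3\Delta+2$ features. One is *heavy*, with $a_k^2=\alpha:=\frac{\Delta+1}{4\Delta+2}$. The other $3\Delta+1$ are *light*, with $a_k^2=\frac1{4\Delta+2}$. The parameter of that lemma is

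$$
\kappa=\frac{\Delta+1}{(3\Delta+1)^{3/2}}\ge\frac1{\sqrt{27(\Delta+1)}}\ge\frac{\kappa'}6.
$$

Since $p$ and $\Delta$ have the same parity, $d=(p-3\Delta-2)/2$ is a non-negative integer. Take as base features the light features and $2d+1$ shares of the heavy one, for a total of $p$. By Lemma 8, the PDS kernel of Lemma 6 is a linear combination of their kernels.

Let $|S|=t$. If $S$ contains at most $d$ shares, then as $\eta\to0$ its least error tends to that of its light features alone. These omit the heavy feature, of mass $\alpha$.

If $S$ contains more than $d$ shares, it contains at most $t-d-1=2\Delta$ light features. It therefore omits at least $\Delta+1$ light features, of total mass at least $\alpha$. Its shares are no more useful than the heavy feature itself.

In both cases, Lemmas 6 and 8 give $R(S)\ge\mathcal E_\kappa(\rho)-o(1)$ as $\eta\to0$. There are finitely many sets $S$, so the bound follows. ∎

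### 4.4 Number of base kernels needed

The last column of Table 1 is obtained by inverting these bounds.

**Corollary 13** *Let $\rho\in(0,1)$ and $0<\epsilon\le\rho(1-\rho)$, and set $\kappa_\epsilon=\sqrt{(1-\epsilon/\rho)^{-2}-1}$. Let $t^+$, $t^{\rm pds}$ and $t^{\rm lin}$ be the least values of $t$ for which the respective worst-case error is at most $1-\rho+\epsilon$. Then*

$$
t^+=\left\lceil\frac p{1+\kappa_\epsilon\sqrt{p-1}}\right\rceil,\qquad t^{\rm lin}=p,
$$

$$
\min\Big\{\frac p3,\ \frac1{144\kappa_\epsilon^2}-1\Big\}\le2t^{\rm pds}-p\le\frac4{\kappa_\epsilon^2}+1.
$$

**Proof** The condition on $\epsilon$ places $\kappa_\epsilon$ in the first case of (1), so $\mathcal E_{\kappa_\epsilon}(\rho)=1-\rho+\epsilon$. Solving $\kappa(p,t)\le\kappa_\epsilon$ gives $t^+$. The value of $t^{\rm lin}$ follows from $1-\rho+\epsilon\le1-\rho^2<\sqrt{1-\rho^2}$.

For PDS combinations we need $t\ge p/2$. By Theorem 12, the condition $2t-p+1\ge4/\kappa_\epsilon^2$ is then sufficient, as is $t=p$. The condition $\kappa'\le6\kappa_\epsilon$ is necessary. If $2t-p<p/3$, then $(p-t)/t>1/2$, and this condition forces $2t-p+1\ge1/(144\kappa_\epsilon^2)$. ∎

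For fixed $\rho$, we have $\kappa_\epsilon^2\sim2\epsilon/\rho$ as $\epsilon\to0$, which gives the orders in Table 1.

### 4.5 Classification

Define $\overline W$ as in Definition 2, with labels in $\{-1,+1\}$ and with $R(S)$ replaced by

$$
\inf_{h\in\mathbb H_S,\ b\in\mathbb R}\Pr[y(h(x)-b)\le0].
$$

Let $Q$ be the standard Gaussian tail function, and let $\chi(e)=e\,Q(\sqrt{1-e})$ for $e\in[0,1]$. This function is increasing, with $\chi(e)\ge e/7$ and $\chi(1)=1/2$.

**Theorem 14 (classification)** *For each of the three families, $\overline W_{p,t}(\rho)\le W_{p,t}(\rho)/2$. Equality holds for linear combinations, and for PDS combinations with $t<p/2$. Moreover,*

$$
\overline W^{\,+}_{p,t}(\rho)\ge\chi\big(\mathcal E_{\kappa(p,t)}(\rho)\big),
\qquad
\overline W^{\,\rm pds}_{p,t}(\rho)\ge\chi\big(\mathcal E_{\kappa'(p,t)/6}(\rho)\big)\ \text{ for } t\ge p/2.
$$

**Proof** Draw the threshold $b$ with density $1-|b|$ on $[-1,1]$. Then $\Pr[b\ge u]\le(1-u)^2/2$ for every real $u$. Indeed, this is an equality on $[0,1]$, it reduces to $1\le1+u^2$ on $[-1,0]$, and it is trivial elsewhere.

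Since $b$ is symmetric, the probability of an error at $x$ is at most $(1-yh(x))^2/2=(y-h(x))^2/2$. Some fixed threshold therefore has error at most $R(h)/2$.

The examples of Proposition 4 and Theorem 9 already have binary labels, and Lemmas 8 and 15 also hold for the classification error. In those examples, the selected features give at most the information in $By$, or none at all, in the limit $\eta\to0$. The least classification error from $By$ is $\Pr[B=0]/2$, which is half the least squared error. This proves the equalities.

The remaining bounds follow from the proofs of Theorems 7 and 12, with Lemma 16 of the Appendix in place of Lemma 6. ∎

In particular, fix any $\rho<1$ and let $t=o(\sqrt p)$. There are non-negative combinations with alignment $\rho$ for which every classifier based on $t$ of the base kernels has error at least $1/2-o(1)$.

## 5 Conclusion

We have shown how far the existence theorems for centered alignment can be strengthened. The guarantee $1-\rho$ is optimal for a single kernel. The number of base kernels needed to approach it depends on the constraint placed on the weights: order $\sqrt p$ for non-negative combinations, slightly more than half for PDS combinations, and all of them for linear combinations. Non-negative weights thus provide considerably more than a valid kernel.

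Two constant factors remain undetermined: the one multiplying $\kappa'$ in Theorem 12, and the one between $\chi(e)$ and $e/2$ in Theorem 14. Our upper bounds are existence statements, like the theorems they sharpen, and do not address the sample size needed to find the kernels. The proof of Proposition 10 is also non-constructive, and we do not know whether its subset can be found efficiently.

## Appendix A. Lemmas supporting the lower bounds

**Lemma 15** *Let $\xi$ be a non-degenerate Gaussian vector independent of $(U,y,\phi)$, and let $\mathbf c$ be a fixed vector. Then $R^*(U,\xi+\eta\phi\,\mathbf c)\to R^*(U)$ as $\eta\to0$. For binary labels, the same holds for the least classification error.*

**Proof** The additional observation cannot increase the least error, so only a lower bound is needed. Let $\delta_\eta$ be the total variation distance between the laws of $(U,y,\xi+\eta\phi\,\mathbf c)$ and $(U,y,\xi)$. Conditionally on $(U,y,\phi)$, the last components are non-degenerate Gaussians whose means differ by $\eta\phi\,\mathbf c$. By dominated convergence, $\delta_\eta\to0$. Under the second law, $\xi$ is independent of $(U,y)$. This proves the claim for classification.

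For the squared error, let $y_M$ and $h_M$ be $y$ and $h$ clipped to $[-M,M]$. Then $(y_M-h_M)^2\le\min\{(y-h)^2,4M^2\}$. Passing to the second law and using the triangle inequality, every predictor $h$ has error at least

$$
\Big(\sqrt{R^*(U)}-\|y-y_M\|\Big)_+^2-4M^2\delta_\eta.
$$

Let $\eta\to0$, and then $M\to\infty$. ∎

**Lemma 16** *Lemma 6 holds with labels in $\{-1,+1\}$, with the conclusion that every classifier based on $\Phi_J$ has error at least $\chi(\mathcal E_\kappa(\rho))$.*

**Proof** Keep the notation of that proof, and let $\beta=1/(1+s)$. In (5), take $y$ to be a uniform sign. Replace $\mathbf g$ by $Z\mathbf g/\sqrt\beta$, where $Z$ is an independent Bernoulli variable with mean $\beta$. The second moments are unchanged, so the alignment is still $\rho$.

Reveal $B$ and $Z$. Given $B=0$, the least error is $1/2$. Given $B=Z=1$, the sign $y$ is observed in Gaussian noise with signal-to-noise ratio at most $\beta s=1-\beta$. The error is then at least $Q(\sqrt{1-\beta})$. The total error is therefore at least

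$$
(1-\gamma)\chi(1)+\gamma\chi(\beta).
$$

The function $u\mapsto Q(\sqrt u)$ is convex and decreasing. Hence $\chi$ is a product of two non-negative increasing convex functions, and is convex. The total error is thus at least $\chi(1-\gamma+\gamma\beta)$, which equals $\chi(\mathcal E_\kappa(\rho))$ by (6). ∎
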